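# Semi-Definite Bounds for Random Sensor Selection Below the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady-state error covariance of a Kalman filter whose $\gamma$ sensors are drawn once, independently, from a distribution with nonsingular second moment. Existing concentration inequalities (CIs) bound this covariance in the semi-definite sense only when $\gamma$ is at least of order $d\log d$, where $d$ is the state dimension. We show that much smaller selections obey a bound of the same kind if the nominal filter is given colored measurement noise. The noise spectrum solves an explicit scalar equation at each frequency.

For sub-Gaussian sensors and any state matrix, the bound holds up to a constant factor, with probability $1-\delta$, once $\gamma$ is of order $n_u+\log(d/\delta)$. Here $n_u$ counts the modes on or outside the unit circle. For stable systems, we also treat every finite pool, at the cost of its kurtosis and logarithmic factors, and point sensors on spatially invariant systems. For stable systems and Gaussian sensors, we prove a semi-definite lower bound on the mean covariance. The two bounds match up to a factor in $\gamma$ that is logarithmic in $\gamma$ and the peak signal-to-noise ratio. Below the state dimension, this factor is constant if the spectral eigenvalues decay at most polynomially. The main tool is a dimension-free theorem on causal contractive filters.

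**Keywords:** Concentration inequalities, Hardy spaces, Kalman filtering, Sensor selection

## I. Introduction

Choosing the sensors of a steady-state Kalman filter is NP-hard, even up to a constant factor in the error [4]. Drawing them at random avoids the search, but the error covariance becomes random. Calle and Bopardikar [1]–[3] bound it between two deterministic Riccati solutions. Their bounds are semi-definite, so they control the error in all directions at once.

Their argument uses the Ahlswede–Winter inequality [5] to show that the sampled information matrix is close to its mean. That matrix has rank at most $\gamma$, so no improvement of the inequality can reach $\gamma<d$. Yet a Kalman filter is useful precisely because it can estimate many states from few sensors. Guarantees for smaller $\gamma$ are the future direction named in [1]. Other sampling results concern the observability Gramian [6] or a single filter update [7].

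Without dynamics, the regime $\gamma<d$ is well understood. The directions that the sensors cannot resolve act as extra noise [8]–[10]. Such results can be applied at each frequency, as in [11], but the resulting estimator uses future measurements. Causality is the obstacle, as it is for dynamic factor models [12]. Section IV shows that the noise level predicted by the static theory can underestimate the filtering error exponentially.

*Contributions:* First, we prove a theorem on causal contractive filters whose constant depends on neither the dimension nor the memory of the system. Second, we use it to derive semi-definite upper bounds on the error covariance. For sub-Gaussian sensors, they need only of order $n_u+\log(d/\delta)$ sensors and no detectability assumption. Third, we prove a lower bound for stable systems and Gaussian sensors, and we quantify the gap between the two bounds. Our constants are large and have not been optimized.

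The first theorem extends to colored noise the log-determinant error bound known for white noise [13], [14], up to a constant and with a supremum over frequency. Its proof uses the holomorphic random variables of Varopoulos [15] and analytic cut-offs in the spirit of Bourgain [16]. Pisier [17] has related results on analytic approximation in two norms at once. Our use of fresh batches of sensors follows the golfing scheme of Gross [18].

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the semi-definite order. The unit delay is $z=e^{-i\omega}$, and $\int$ is the average over $\omega\in[-\pi,\pi]$. The spaces $H^2$ and $H^\infty$ consist of the causal filters, meaning power series in $z$, with square-integrable and bounded frequency response. The spectral density $\Phi_e$ of a process $e$ is normalized so that $\int\Phi_e$ is its covariance.

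The symbol $\mathsf C$ denotes an absolute constant, and $\mathsf C_b$ a constant that depends only on $b$. Both may change from line to line.

### B. Sampling Policy

The selection $\mathcal S$ consists of independent copies $c_1,\dots,c_\gamma$ of a random vector $c\in\mathbb R^d$. They form the rows of $C_{\mathcal S}$. Sampling with replacement from a finite pool is the case of finite support.

After rescaling, all sensors have the same noise variance $\sigma^2>0$. We assume $\mathbb E[cc^T]\succ0$ and choose state coordinates so that
$$\mathbb E[cc^T]=I.$$
Semi-definite inequalities are unaffected by this choice. We use three alternative conditions.

* The policy is *$b$-sub-Gaussian* if $(\mathbb E|u^Tc|^p)^{1/p}\le b\sqrt p$ for all unit $u$ and all $p\ge2$.
* It has *kurtosis $\mu$* if $\mathbb E(u^Tc)^4\le\mu$ for all unit $u$.
* It is *symmetric* if $c$ is uniform on an orbit of a finite group of orthogonal matrices that commute with the matrices $A$ and $Q$ below.

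Gaussian vectors are sub-Gaussian with an absolute $b$. After normalization, so are vectors with independent uniform entries, which generate the pool in the experiments of [1]. Every finite pool has finite kurtosis. Uniformly placed point sensors, $c=\sqrt d\,e_i$, are symmetric when $A$ and $Q$ are invariant under a transitive group of permutations.

### C. Dynamical System Model

We consider
$$x_t=Ax_{t-1}+w_t,\qquad y_t=C_{\mathcal S}x_t+v_t,$$
where $w$ and $v$ are independent white Gaussian noises with covariances $Q\succ0$ and $\sigma^2I$.

Let $\mathcal V$ be the invariant subspace of $A$ that belongs to the eigenvalues of modulus at least one. Let $n_u=\dim\mathcal V$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. The process $s_t=(I-\Pi)x_t$ obeys a stable recursion, and we denote its stationary spectral density by $\Phi$. If $A$ is stable, then $s=x$ and
$$\Phi=(I-zA)^{-1}Q(I-zA)^{-*}.$$

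### D. Kalman Filtering

Let $P_{\mathcal S}$ be the steady-state filtered error covariance. It is finite exactly when $(A,C_{\mathcal S})$ is detectable.

Our nominal filter observes $x_t+n_t$. The noise $n$ is independent of $x$ and has spectral density $\nu I$, where $\nu$ is positive, even and continuous. For a matrix polynomial $F$, put $K_F=I-F(I-zA)$. The estimator $K_F(x+n)$ has error $Fw-K_Fn$, with covariance
$$J_\nu(F)=\int\big(FQF^*+\nu K_FK_F^*\big).$$

**Definition 1.** The nominal covariance $\mathcal P(\nu)$ is the least element of $\{J_\nu(F):F\in H^2\}$.

Minimizing $J_\nu$ amounts to projecting $n_t$ onto the present and past of $w+(I-zA)n$. Hence the least element exists, is real, and is a limit of values at real polynomials. It increases with $\nu$. For constant $\nu$, it is the positive definite solution of
$$P=\big((APA^T+Q)^{-1}+I/\nu\big)^{-1}.$$

**Definition 2.** For $\kappa\ge1$, the spectra $\nu^+_\kappa(\omega)$ and $\nu^-_\kappa(\omega)$ are the unique positive solutions of
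$$\frac{\sigma^2}{\nu^+}+\log\det\Big(I+\frac{\Phi}{\nu^+}\Big)=\kappa,\qquad \frac{\sigma^2}{\nu^-}+\operatorname{tr}\big[\Phi(\Phi+\nu^- I)^{-1}\big]=\kappa .$$

Both decrease with $\kappa$, and $\sigma^2/\kappa\le\nu^-_\kappa\le\nu^+_\kappa$. The second equation is the Marchenko–Pastur equation of the static theory [10].

### E. Problem Statement

We seek spectra $\nu$ for which $\mathcal P(\nu)$ bounds $P_{\mathcal S}$ in the semi-definite sense when $\gamma$ is far smaller than $d$. We also ask how tight such bounds are.

## III. Main Results

### A. Causal Approximation

The following deterministic theorem underlies all of our upper bounds. Theorems 1–4 are proved in the Appendix.

**Theorem 1.** *There is an absolute constant $\mathsf C_0\ge1$ with the following property. Let $E(\omega)$ be a measurable Hermitian matrix function with $0\prec E\preceq I$ and $\log\det E\ge-\kappa$. Then some $N\in H^\infty$ satisfies, at almost every frequency,*
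$$N^*N\preceq E,\qquad \|I-N\|_F^2\le\mathsf C_0\kappa .$$

Without causality, $N=E^{1/2}$ would do. Thus causality costs only a constant factor in this bound, however quickly the eigenvectors of $E$ turn with frequency.

### B. Matrix Concentration Inequalities

For comparison, we first restate the upper bound of [1, Corollary 2], with its refinement factor set to one.

**Lemma 1** ([1]). *Suppose that every selection is detectable and that $cc^T\preceq\rho I$ almost surely, with $\rho\ge2$. If $\bar\epsilon:=\sqrt{4(\rho-1)\log(d/\delta)/\gamma}<1$, then*
$$\mathbb P\Big[P_{\mathcal S}\preceq\mathcal P\Big(\frac{\sigma^2}{(1-\bar\epsilon)\gamma}\Big)\Big]\ge1-\delta .$$

Since $\rho\ge\mathbb E\|c\|^2=d$, Lemma 1 needs $\gamma>4(d-1)\log(d/\delta)$. Our main result removes the factor $d$.

**Theorem 2.** *Let $A$ be arbitrary and let the policy be $b$-sub-Gaussian. Let $\kappa\ge1$ and $\delta\in(0,1)$. If*
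$$\gamma\ge\mathsf C_b\big(\kappa+n_u+\log(d/\delta)\big),$$
*then, with probability at least $1-\delta$, the pair $(A,C_{\mathcal S})$ is detectable and*
$$P_{\mathcal S}\preceq\mathsf C\,\mathcal P(\nu_\kappa^+).$$

One normally takes $\kappa$ proportional to $\gamma$. The constants involve no stability margin, condition number or signal-to-noise ratio. When the log-determinant in Definition 2 is at most $\kappa/2$, we have $\nu^+_\kappa\le2\sigma^2/\kappa$, and the bound is that of Lemma 1 up to constants. With fewer sensors, the noise level rises at those frequencies where the state has too many active directions.

For the mean covariance, the factor in front of $\mathcal P$ is unnecessary, and more policies can be treated.

**Theorem 3.** *Let $A$ be stable and let $\kappa\ge1$.*

*(a) If the policy is $b$-sub-Gaussian and $\gamma\ge\mathsf C_b\kappa$, then*
$$\mathbb E[P_{\mathcal S}]\preceq\mathcal P\Big(\frac{\mathsf C_b\kappa}{\gamma}\,\nu^+_\kappa\Big)\preceq\mathcal P(\nu^+_\kappa).$$

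*(b) Let the policy have kurtosis $\mu$, or let it be symmetric and set $\mu=1$. Take integers $q\ge1$ and $\gamma_0\ge\mathsf C\mu\kappa q$, and put*
$$U=\mathcal P\Big(\frac{8\mu}{\gamma_0}\big(\kappa\nu^+_\kappa+2^{-q}\operatorname{tr}\Phi\big)\Big).$$
*If $\gamma\ge\gamma_0$, then $\mathbb E[P_{\mathcal S}]\preceq U$. If $\gamma\ge\gamma_0\lceil16\log(d/\delta)\rceil$, then $\mathbb P[P_{\mathcal S}\preceq4U]\ge1-\delta$.*

Part (b) covers every finite pool in our normalization, and one can always take $\mu\le\rho$. The term $2^{-q}\operatorname{tr}\Phi$ is at most $\kappa\nu^+_\kappa$ once $q\ge\log_2(\max_\omega\operatorname{tr}\Phi/\sigma^2)$.

The next theorem shows that colored noise is also present in the true error.

**Theorem 4.** *If $A$ is stable and $c\sim\mathcal N(0,I)$, then for every $\gamma\ge1$,*
$$\mathbb E[P_{\mathcal S}]\succeq\mathcal P(\nu^-_{\mathsf C\gamma}).$$

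### C. Sensor Selection for State Estimation

Throughout this subsection, $A$ is stable and $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $\Phi(\omega)$. We first show that a single deterministic matrix describes the mean covariance. Define
$$\beta=\frac1\kappa\max_\omega\Big[\frac{\sigma^2}{\nu_\kappa^-}+\log\det\Big(I+\frac\Phi{\nu^-_\kappa}\Big)\Big]\ge1 .$$

**Corollary 1.** *Let $c\sim\mathcal N(0,I)$ and $\kappa\ge1$. Then*
$$\mathbb E[P_{\mathcal S}]\succeq\mathcal P(\nu_\kappa^-)\ \text{ if }\gamma\le\kappa/\mathsf C,\qquad \mathbb E[P_{\mathcal S}]\preceq\mathcal P(\nu_\kappa^-)\ \text{ if }\gamma\ge\mathsf C\beta\kappa .$$
*In all cases, $\beta\le1+\log(1+\kappa\max_\omega\lambda_1/\sigma^2)$. If $\kappa\le d/2$ and, for some $\alpha\ge0$ and $B\ge1$,*
$$\lambda_i(\omega)\le B(j/i)^\alpha\lambda_j(\omega)\quad\text{for all }i\le j\text{ and all }\omega,\tag{1}$$
*then $\beta\le2+2\alpha+2\log(2B)$.*

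*Proof.* By definition, $\nu^+_{\beta\kappa}\le\nu^-_\kappa$. The two inequalities therefore follow from Theorems 4 and 3(a). The first bound on $\beta$ follows from $\nu^-_\kappa\ge\sigma^2/\kappa$ and
$$\log(1+x)\le\frac x{1+x}\big(1+\log(1+x)\big).$$

For the second bound, let $n$ eigenvalues exceed $\nu^-_\kappa$. Then $n<2\kappa\le d$ and $\lambda_{n+1}\le\nu_\kappa^-$. By (1), these eigenvalues contribute at most
$$n\log(2B)+\alpha\log\frac{(n+1)^n}{n!}\le n\big(\log(2B)+\alpha\big)$$
to the log-determinant. The remaining terms contribute at most $2\kappa$, because $\log(1+x)\le2x/(1+x)$ on $[0,1]$. ∎

We next compare random selection with optimal design. Let $\mathrm{OPT}_k$ be the infimum of the trace of the steady-state error covariance over all choices of $k\ge1$ scalar linear sensors. These sensors need not belong to the pool and may be arbitrarily accurate. Traces are taken in the coordinates of Section II-B.

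**Corollary 2.** *Let $\epsilon\in(0,1]$, $R=\int\operatorname{tr}\Phi/(\mathrm{OPT}_k+\sigma^2)$, and $L=\log((4+4R)/\epsilon)$. Then*
$$\mathbb E[\operatorname{tr}P_{\mathcal S}]\le(1+\epsilon)\,\mathrm{OPT}_k+\epsilon\sigma^2$$
*if the policy is $b$-sub-Gaussian and $\gamma\ge\mathsf C_bkL/\epsilon$. The same holds for the policies of Theorem 3(b) if $\gamma\ge\mathsf C\mu kL(L+1/\epsilon)$.*

*Proof.* With $k$ sensors, the transfer function from state to estimate has rank at most $k$. The Eckart–Young theorem gives $\int\sum_{j>k}\lambda_j\le\mathrm{OPT}_k$. Put $\tau=e^{-L}$ and
$$h=\sigma^2+\sum_{j>k}\lambda_j+\tau\operatorname{tr}\Phi,\qquad\text{so that}\qquad\int h\le\Big(1+\frac\epsilon4\Big)(\mathrm{OPT}_k+\sigma^2).$$

At $\nu=h/(kL)$, the left side of the equation for $\nu^+$ is at most $kL+k\log(1+L/\tau)\le3kL$. Hence $\nu^+_{3kL}\le h/(kL)$. Theorem 3, with $\gamma_0=\gamma$ and $q=\lceil2L\rceil$ in part (b), gives $\mathbb E[P_{\mathcal S}]\preceq\mathcal P(\mathsf C'h/\gamma)$. Here $\mathsf C'$ is $\mathsf C_b$ or $\mathsf C\mu$.

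Now apply Theorem 1 to the matrix $E$ that equals $\tau$ on the top $k$ eigenvectors of $\Phi$ and $1$ on the others. Using $I-N$ as the nominal filter, we obtain
$$\operatorname{tr}\mathcal P(\mathsf C'h/\gamma)\le\int(h-\sigma^2)+\frac{\mathsf C_0\mathsf C'kL}\gamma\int h .$$
The claim follows. ∎

## IV. Examples

The following examples are analytical.

*Diffusion.* Let $Q=I$, and let $A$ be symmetric with eigenvalues $a_j\in[0,1)$. Suppose $1-a_j$ is comparable to $(j/d)^{2/D}$, as for a discretized heat equation in $D$ space dimensions. Then $\lambda_j(\omega)$ is comparable to $((j/d)^{2/D}+|\omega|)^{-2}$, so (1) holds with $\alpha=4/D$. For Gaussian sensors and $\kappa\le d/2$, Corollary 1 therefore determines the entire mean covariance up to a constant factor in $\gamma$. This is uniform in the mesh size and in $\sigma$.

*The log-determinant is needed.* Let $Ae_j=2e_{j+1}$ for $j<d$, and let $Ae_d=0$. Take $Q=I$, $\sigma=1$, and $\gamma\le d$ Gaussian sensors. Since $\|(I-zA)x\|\ge\|x\|$ when $x_d=0$, we have $\lambda_2\le1$. Hence $\nu_2^-\le d$ and $\mathcal P(\nu_2^-)\preceq dI$.

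On the other hand, the formulas of Szegő and Jensen give
$$\log\det\big(I+C_{\mathcal S}(AP_{\mathcal S}A^T+I)C_{\mathcal S}^T\big)\ge\int\log|c_1^T(I-zA)^{-1}e_1|^2\ge\log\big(4^{d-1}c_{1,d}^2\big).$$
The determinant has order $\gamma$, so $1+\|P_{\mathcal S}\|\ge4^{d/\gamma}/(\mathsf Cd)$ with probability at least $1/2$. Thus Theorems 2 and 3(a) become false if $\nu^+$ is replaced by $\nu^-$.

*The rate $kL/\epsilon$ is optimal.* Let $\sigma=1$ and $x_t=a(u_t,\dots,u_{t-n+1})$. Here $u$ is standard white noise in $\mathbb R^k$, and $a^2=R/(kn)$ with $R\ge1$. Then $\mathrm{OPT}_k=0$.

Given all other inputs, a coordinate of $u_{t-j+1}$ has a posterior precision whose mean is $1+a^2j\gamma$. Jensen's inequality gives, for every policy,
$$\mathbb E[\operatorname{tr}P_{\mathcal S}]\ge\sum_{j=1}^n\frac{ka^2}{1+a^2j\gamma}\ \longrightarrow\ \frac k\gamma\log\Big(1+\frac{R\gamma}k\Big)\quad\text{as }n\to\infty.$$
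For $\epsilon\le1/2$, the limit is at most $\epsilon$ only if $\gamma\ge kL/(\mathsf C\epsilon)$. To make $Q$ positive definite, add a small multiple of $I$. This increases $P_{\mathcal S}$ and changes $\mathrm{OPT}_k$ and $R$ arbitrarily little.

## V. Conclusion

Semi-definite guarantees for sampled sensors do not require the sampled information matrix to concentrate. For the policies considered here, a small selection performs as well as a full-state sensor with an explicit colored noise, up to the stated factors.

Three questions remain. The first is to find constants small enough for practical certification. The second is to determine the mean covariance within the window of Corollary 1 when $\beta$ is large. The third is to reduce the term $n_u$ when the unstable modes are well separated.

## Appendix

We begin with a scalar lemma that is used to prove Theorem 1.

Let $(B_t)$ be planar Brownian motion, started at $0$ and stopped on the unit circle, with filtration $(\mathcal F_t)$. Its exit point $\zeta$ is uniform on the circle. Let $\mathbb H$ be the closed space of square-integrable variables of the form $\text{const}+\int g\,dB$. The following facts are standard consequences of Itô's formula and martingale representation [15].

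* The bounded elements of $\mathbb H$ form an algebra on which $\mathbb E$ is multiplicative.
* Every real square-integrable variable is the real part of a unique $V\in\mathbb H$ with real mean. If the variable is measurable at a stopping time, then so is $V$.
* Let $V\in\mathbb H$ with $\operatorname{Re}V\ge0$. If $f$ is bounded and continuous on the closed right half-plane and analytic inside it, then $f(V)\in\mathbb H$ and $\mathbb Ef(V)=f(\mathbb EV)$.

**Lemma 2.** *For every bounded random variable $\varphi>0$, there is a random variable $\psi\ge0$ with $\mathbb E\psi\le\mathsf C\,\mathbb E\varphi$ and the following property. For every bounded random variable $\ell\ge0$, some $n\in\mathbb H$ satisfies*
$$|n|\le e^{-\ell},\qquad\mathbb E\big[\varphi|1-n|^2\big]\le\mathbb E[\psi\ell].$$

*Proof.* Put $a=1/20$ and $m=\varphi^{1/(1+a)}$. By scaling, assume $\mathbb Em=1$. For $j\ge0$, let $\tau_j$ be the first time at which $\mathbb E[m|\mathcal F_t]=2^j$, with $\tau_j=\infty$ if there is none. Let $J$ be the largest $j$ with $\tau_j<\infty$. The variable $J$ is bounded, and Doob's inequality gives
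$$\mathbb E\,2^{(1+a)J}\le\mathsf C\,\mathbb E\varphi .$$
We will take $\psi=\mathsf C\,2^{(1+a)J}$.

First, we build one cut-off for each level. The variable $\ell_j=\ell\,1_{\{J=j\}}$ vanishes on $\{\tau_{j+1}<\infty\}$, so it is $\mathcal F_{\tau_{j+1}}$-measurable. Let $F_j\in\mathbb H$ have real part $\ell_j$ and real mean. Define
$$k_j=1-\exp\big(-F_j-F_j^{2/3}\big),\qquad y_j=\min(1,|F_j|^{2/3}).$$
Then $k_j\in\mathbb H$ is $\mathcal F_{\tau_{j+1}}$-measurable, $|k_j|\le2y_j$, and $|1-k_j|\le e^{-\ell_j}$. Since $\operatorname{Re}F_j^{2/3}\ge|F_j|^{2/3}/2$, we also have
$$|1-k_j|\le e^{-y_j/2}\le1-y_j/3\le1-|k_j|/6.\tag{2}$$

For $\lambda>0$, the real part of $F_j/(\lambda+F_j)$ is nonnegative, and it is at least $1/2$ when $|F_j|\ge\lambda$. Its mean is at most $\mathbb E\ell_j/\lambda$. Hence $\mathbb P[|F_j|\ge\lambda]\le2\mathbb E\ell_j/\lambda$. Integrating over $\lambda\in(0,1)$ gives
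$$\mathbb E|k_j|^2\le4\,\mathbb Ey_j^2\le32\,\mathbb E\ell_j.\tag{3}$$

Next, we damp $k_j$ on the paths where the weight becomes large. Let $V\in\mathbb H$ have real part $m$, and put
$$V_j=1+2^{-j-1}\big(V-\mathbb E[V|\mathcal F_{\tau_{j+1}}]\big),\qquad\beta_j=\Big(\frac2{1+V_j}\Big)^a,\qquad x_j=2^{-j}m.$$
On $\{\tau_{j+1}=\infty\}$, we have $V_j=\beta_j=1$ and $x_j\le2$. Elsewhere, $\operatorname{Re}V_j=x_j/2$. Thus $\beta_j\in\mathbb H$, and
$$|\beta_j|\le\min(2,4/x_j)^a,\qquad|\arg\beta_j|\le a\pi/2.$$
With $r=\min(1,|\beta_j|)$, it follows that $|\beta_j-r|\le r(2^a-1+a\pi/2)\le r/6$. By (2),
$$|1-\beta_jk_j|\le(1-r)+r|1-k_j|+r|k_j|/6\le1 .$$

Define the finite product $n=\prod_j(1-\beta_jk_j)\in\mathbb H$. Its $J$-th factor equals $1-k_J$, so $|n|\le e^{-\ell}$. Also, $|1-n|\le\sum_j|\beta_jk_j|$.

Finally, apply the Cauchy–Schwarz inequality with the weights $\min(x_j,1/x_j)^a$, whose sum is at most $\mathsf C$. Since $\varphi=2^{(1+a)j}x_j^{1+a}$ for every $j$,
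$$\varphi|1-n|^2\le\mathsf C\sum_j\frac{2^{(1+a)j}x_j^{1+a}|\beta_j|^2}{\min(x_j,1/x_j)^a}|k_j|^2\le\mathsf C\sum_j2^{(1+a)j}x_j|k_j|^2 .$$
Now $\mathbb E[x_j|\mathcal F_{\tau_{j+1}}]\le2$. By (3), the right side has mean at most $\mathsf C\,\mathbb E[2^{(1+a)J}\ell]$. ∎

*Proof of Theorem 1.* The set $\mathcal N=\{N\in L^2:N^*N\preceq E\text{ a.e.}\}$ is convex and weakly compact. For a positive continuous $\varphi$ with $\int\varphi=1$ and a matrix polynomial $X$ with $X(0)=0$, define
$$\Psi(N;\varphi,X)=\int\varphi\|I-N\|_F^2+\operatorname{Re}\int\operatorname{tr}(NX).$$
This function is convex and weakly lower semicontinuous in $N$, and affine in $(\varphi,X)$. The minimax theorem [19] gives
$$\min_{N\in\mathcal N}\sup_{\varphi,X}\Psi=\sup_{\varphi,X}\min_{N\in\mathcal N}\Psi .$$

Suppose this value is at most $\mathsf C_0\kappa$, and let $N$ attain it. Scaling $X$ shows that $\int\operatorname{tr}(NX)=0$ for all $X$, so $N$ is causal. Varying $\varphi$ then gives $\|I-N\|_F^2\le\mathsf C_0\kappa$ almost everywhere. It therefore suffices to bound $\min_N\Psi$ for each fixed pair $(\varphi,X)$.

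Write $X=zX_1$. By continuity, we may assume that $X_1(0)$ has distinct eigenvalues. Then $X_1(z)$ has a repeated eigenvalue at only finitely many points, which Brownian motion avoids almost surely. The eigenvalues of $X(B_t)$ can thus be followed along the path as locally analytic functions of $B_t$. By Itô's formula, their final values $\mu_1,\dots,\mu_d$ are bounded elements of $\mathbb H$ with mean zero.

Choose, measurably, a unitary $O$ such that $O^*X(\zeta)O$ is upper triangular with diagonal $\mu_1,\dots,\mu_d$. Take the Cholesky factorization
$$O^*E(\zeta)O=T^*T,$$
where $T$ is upper triangular with diagonal entries $e^{-\ell_j}$. Then $\|T\|\le1$, $\ell_j\ge0$, and $\sum_j\ell_j\le\kappa/2$.

Apply Lemma 2 with the weight $\varphi(\zeta)$ to each $\ell_j$. This gives variables $n_j$ and a single $\psi$ with $\mathbb E\psi\le\mathsf C$. Put
$$\tilde N=O\operatorname{diag}(n_je^{\ell_j})\,T\,O^*.$$
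Then $\tilde N^*\tilde N\preceq E(\zeta)$. By triangularity, $\operatorname{tr}(\tilde NX(\zeta))=\sum_jn_j\mu_j$, which has mean zero. The squared moduli of the off-diagonal entries of $O^*\tilde NO$ sum to at most
$$\|T\|_F^2-\sum_je^{-2\ell_j}\le\sum_j(1-e^{-2\ell_j})\le\kappa .$$
Hence
$$\mathbb E\big[\varphi(\zeta)\|I-\tilde N\|_F^2\big]\le\kappa+\mathbb E\Big[\psi\sum_j\ell_j\Big]\le\mathsf C_0\kappa .$$
By Jensen's inequality, $N=\mathbb E[\tilde N|\zeta]$ belongs to $\mathcal N$ and satisfies $\Psi(N;\varphi,X)\le\mathsf C_0\kappa$. ∎

We now turn to the sensors. Write $\nu=\nu^+_\kappa$. Apply Theorem 1 on $\mathcal V^\perp$ to $E=(I+\Phi/\nu)^{-1}$, and let $K=I-N$, extended by zero on $\mathcal V$. Together with Definition 2, this gives
$$\|K\|\le2,\quad\|K\|_F^2\le\mathsf C_0\kappa,\quad\|(I-K)\Phi^{1/2}\|^2\le\nu,\quad\|(I-K)\Phi^{1/2}\|_F^2\le\kappa\nu,\tag{4}$$
$$\sigma^2\le\kappa\nu,\qquad\operatorname{tr}\Phi\le e^\kappa\nu.\tag{5}$$

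For a batch of $m$ sensors, define
$$W=\frac1m\sum_ic_ic_i^T,\qquad u_t=\frac1m\sum_ic_iy_{i,t}=Wx_t+\xi_t .$$
Given the sensors, $\xi$ is white noise with covariance $\sigma^2W/m$.

We use the following form of [20, Theorem 9]. Multiplying $c$ by a random sign removes the centering assumption made there.

**Lemma 3** ([20]). *Let the policy be $b$-sub-Gaussian, and let $\Lambda$ be real with $0\preceq\Lambda\preceq I$. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$\|\Lambda^{1/2}(W-I)\Lambda^{1/2}\|\le\mathsf C_b\Big(\sqrt{\frac{\operatorname{tr}\Lambda+t}m}+\frac{\operatorname{tr}\Lambda+t}m\Big).$$

The next lemma shows that a batch can causally imitate a full-state sensor with noise spectrum of order $\nu$.

**Lemma 4.** *Let the policy be $b$-sub-Gaussian, and let $m\ge\mathsf C_b(\kappa+n_u)$. There is an event $\mathcal G$ of probability at least $1-e^{-m/\mathsf C_b}$ on which the batch yields a causal estimate $\hat x$ with stationary error $e$ and*
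$$\Phi_e(\omega)\preceq\chi(\omega)^2\nu(\omega)I .$$
*For an absolute constant $\chi_0\ge1$, the random variables $\chi(\omega)$ satisfy*
$$\mathbb E\chi^2\le\chi_0^2,\qquad\mathbb E(\chi^2-\chi_0^2)_+\le\chi_0^2e^{-m/\mathsf C_b}.$$
*If $A$ is stable, then $\mathcal G$ is certain and $\mathbb E\operatorname{tr}\Phi_e\le\mathsf C\kappa\nu$.*

*Proof.* First, we eliminate the unstable modes. Let $\mathcal G=\{\Pi W\Pi\succeq\Pi/2\}$. Lemma 3 with $\Lambda=\Pi$ bounds its probability. On $\mathcal G$, the pseudo-inverse $D=(\Pi W\Pi)^+$ satisfies $\|D\|\le2$, $DW\Pi=\Pi$, and $DWD=D$. Put $W'=W-WDW$. Then
$$u':=(I-WD)u=W's+\xi'$$
is stationary, and $\xi'$ is white with covariance $\sigma^2W'/m$.

Next, we define the estimate. Let $q=\lceil\kappa\rceil$ and $\hat s^0=0$, and set
$$\hat s^{j+1}=K^2(\hat s^j+u'-W'\hat s^j),\qquad\hat x=\hat s^q+D(u-W\hat s^q).$$
All of these operations are causal. The error is
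$$e=(I-DW)(s-\hat s^q)-D\xi .\tag{6}$$
With $\Delta=K(I-W')K$, solving the recursion gives
$$\begin{aligned}s-\hat s^q={}&(I-K^2)s+\sum_{j=0}^{q-2}K\Delta^jK(I-W')(I-K^2)s\\&+K\Delta^{q-1}K(I-W')s-\sum_{j=0}^{q-1}K\Delta^jK\xi' .\end{aligned}\tag{7}$$

Now fix a frequency, and put $Y=(I-K^2)\Phi^{1/2}$. By (4), $\|Y\|^2\le9\nu$ and $\|Y\|_F^2\le9\kappa\nu$. Consider the four matrices
$$M\in\{K,\ K^*,\ Y/\sqrt\nu,\ e^{-\kappa/2}\Phi^{1/2}/\sqrt\nu\},$$
each of which satisfies $\Pi M=0$. Using the entrywise real part, define
$$\Lambda=\Pi+\sum_M\operatorname{Re}(MM^*),\qquad\theta=\|\Lambda^{1/2}(W-I)\Lambda^{1/2}\|.$$
The matrix $\Lambda$ is deterministic. By (4) and (5), $\|\Lambda\|\le\mathsf C$ and $\operatorname{tr}\Lambda\le\mathsf C(\kappa+n_u)$. Since $MM^*\preceq2\Lambda$ and $\Pi\preceq\Lambda$, any matrices $M,M_1,M_2$ in the list satisfy
$$\|\Pi WM\|\le2\theta,\qquad\|M_1^*(I-W')M_2\|\le2\theta+8\theta^2=:\vartheta .$$
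In particular,
$$\|\Delta\|\le\vartheta,\qquad\|K(I-W')Y\|\le\vartheta\sqrt\nu,\qquad\|K(I-W')\Phi^{1/2}\|\le2^q\vartheta\sqrt\nu .$$
Since $\sigma^2/m\le\nu$, the spectral densities of $K\xi'$ and $D\xi$ have norms at most $(4+\vartheta)\nu$ and $2\nu$.

In the frequency domain, every term of (7) begins with $Y$ or $K$, and $\|(I-DW)M\|\le3+2\vartheta$. Substituting into (6) gives $\Phi_e\preceq\chi^2\nu I$, where
$$\chi=\frac{\chi_0}2\sum_{j=0}^{q+1}(2\vartheta)^j$$
and $\chi_0$ is absolute. If $A$ is stable, then $D=0$. Measuring the leading factor $Y$ or $K$ in the Frobenius norm then gives $\operatorname{tr}\Phi_e\le\mathsf C\kappa\chi^2\nu$.

Finally, apply Lemma 3 to a constant multiple of $\Lambda$, and integrate its tail bound. For $m\ge\mathsf C_b(\kappa+n_u)$, we obtain
$$\|\theta\|_{L^{8q+8}}\le\frac1{16},\qquad\mathbb P\Big[\theta>\frac1{16}\Big]\le e^{-m/\mathsf C_b}.$$
Thus $\|\vartheta\|_{L^{4q+4}}\le1/4$ and $\|\chi\|_{L^4}\le\chi_0$. Moreover, $\chi\le\chi_0$ whenever $\theta\le1/16$. The Cauchy–Schwarz inequality gives the bound on $\mathbb E(\chi^2-\chi_0^2)_+$. ∎

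*Proof of Theorem 2.* Apply Lemma 4 with $m=\gamma$. Since $\mathcal P(\nu)\succ0$, there is a real polynomial $F$ with $J:=J_\nu(F)\preceq2\mathcal P(\nu)$. On $\mathcal G$, the estimate $K_F\hat x$ has error $Fw+K_Fe$. Its covariance is at most
$$2\int FQF^*+2\int\chi^2\nu K_FK_F^*\preceq2\chi_0^2J+2\Gamma,\qquad\Gamma:=\int(\chi^2-\chi_0^2)_+\,\nu K_FK_F^* .$$
By Lemma 4,
$$\mathbb E\operatorname{tr}(J^{-1}\Gamma)\le\chi_0^2\,d\,e^{-\gamma/\mathsf C_b}.$$
Markov's inequality gives $\Gamma\preceq\chi_0^2J$, except with probability $de^{-\gamma/\mathsf C_b}$. The error covariance is therefore at most $8\chi_0^2\mathcal P(\nu)$, with probability at least $1-(d+1)e^{-\gamma/\mathsf C_b}\ge1-\delta$.

It remains to compare this estimate with the Kalman filter. Approximate $\hat s^q$ in mean square by a finite combination of present and past values of $u'$, and take real parts. By (6), the resulting error is a finite combination of values of $s$, $w$ and $v$. Its covariance therefore tends to its stationary value from any initial distribution. The Kalman filter is optimal, so its covariance stays bounded. As $Q\succ0$, this forces detectability, and $P_{\mathcal S}$ obeys the same bound. ∎

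The next lemma describes the effect of a fresh batch. A bar denotes the average over the sensors.

**Lemma 5.** *Let $A$ be stable, and let $\hat x$ be a causal estimate with error $e$. Take $m$ new sensors and a deterministic $G\in H^\infty$. Let $e^+$ be the error of $G(\hat x+u-W\hat x)$. If the policy has kurtosis $\mu$, then*
$$\bar\Phi_{e^+}\preceq(I-G)\Phi(I-G)^*+\frac{\mu\operatorname{tr}\bar\Phi_e+\sigma^2}m\,GG^*.\tag{8}$$
*For a symmetric policy, (8) holds with $\mu=1$ if $\bar\Phi_e$ commutes with the group. If $G$ also commutes with the group, then so does $\bar\Phi_{e^+}$.*

*Proof.* We have $e^+=(I-G)x+G(I-W)e-G\xi$. The new batch is independent of $(x,e)$ and $\mathbb EW=I$, so the cross terms average to zero. Hence
$$\bar\Phi_{e^+}=(I-G)\Phi(I-G)^*+\frac1mG\Big(\mathbb E\big[(c^T\bar\Phi_ec)\,cc^T\big]-\bar\Phi_e+\sigma^2I\Big)G^* .$$
Under the kurtosis condition, Minkowski's inequality gives $\|c^THc\|_{L^2}\le\sqrt\mu\operatorname{tr}H$ for every Hermitian $H\succeq0$. By the Cauchy–Schwarz inequality, the expectation above is at most $\mu\operatorname{tr}(\bar\Phi_e)I$.

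In the symmetric case, $c^T\bar\Phi_ec$ is constant on the orbit, so it equals its mean $\operatorname{tr}\bar\Phi_e$. Both remaining claims follow from the displayed identity. ∎

*Proof of Theorem 3.* For (a), apply Lemma 4 to half of the sensors. This gives $\operatorname{tr}\bar\Phi_e\le\mathsf C\kappa\nu$. Apply Lemma 5 to the other half, with $\mu=16b^4$ and $G=K_F$. Integrating (8) and using (5) gives
$$\mathbb E[P_{\mathcal S}]\preceq J_{\mathsf C_b\kappa\nu/\gamma}(F)$$
for every polynomial $F$. Minimizing over $F$ proves (a).

For (b), in the symmetric case, first average $K$ under conjugation by the group. The conditions in (4) are convex and invariant, so they still hold. Start from $\hat x=0$ and apply Lemma 5 with $G=K$ to $q$ batches of size $\lceil2\mathsf C_0\mu\kappa\rceil$. By (4) and (5), the trace $a_j$ of the mean error spectrum after $j$ batches satisfies
$$a_0=\operatorname{tr}\Phi,\qquad a_{j+1}\le\tfrac32\kappa\nu+\tfrac12a_j .$$
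Thus $a_q\le3\kappa\nu+2^{-q}\operatorname{tr}\Phi$. At least $\gamma_0/2$ sensors remain. Using them with $G=K_F$, as in (a), gives $\mathbb E[P_{\mathcal S}]\preceq U$.

For the last claim, form $n=\lceil16\log(d/\delta)\rceil$ groups of $\gamma_0$ sensors, with covariances $P_1,\dots,P_n$. Average their estimates with matrix weights proportional to $P_j^{-1}$. This is covariance intersection [21], and convexity gives
$$P_{\mathcal S}^{-1}\succeq\frac1n\sum_jP_j^{-1}.$$
After a congruence, assume $U=I$. The matrices $X_j=(I+P_j)^{-1}$ are independent and satisfy $0\preceq X_j\preceq I$ and $X_j\preceq P_j^{-1}$. Operator convexity of the inverse gives $\mathbb EX_j\succeq I/2$.

For independent matrices between $0$ and $I$, the matrix Chernoff bound [22] states that $\lambda_{\min}(\sum_jX_j)\le\lambda/2$ with probability at most $de^{-\lambda/8}$, where $\lambda=\lambda_{\min}(\sum_j\mathbb EX_j)$. Here $\lambda\ge n/2$. Hence $P_{\mathcal S}\preceq4I$, except with probability $de^{-n/16}\le\delta$. ∎

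*Proof of Theorem 4.* First, we reduce the claim to a single frequency. Write $C=C_{\mathcal S}$, and let $G$ be the transfer function of the Kalman filter. Then
$$P_{\mathcal S}=\int\big[(I-GC)\Phi(I-GC)^*+\sigma^2GG^*\big].$$
Since $P_{\mathcal S}\preceq\int\Phi$ and $\Phi$ is uniformly positive definite, $GC$ is bounded in $H^2$. Its mean $\bar K=\mathbb E[GC]$ is therefore a causal filter in $H^2$.

Put $\Omega=C\Phi C^T+\sigma^2I$ and $M=\mathbb E[C^T\Omega^{-1}C]$. The matrix Cauchy–Schwarz inequality gives $\mathbb E[G\Omega G^*]\succeq\bar KM^{-1}\bar K^*$. Hence
$$\mathbb E[P_{\mathcal S}]\succeq\int\big[(I-\bar K)\Phi(I-\bar K)^*+\bar K(M^{-1}-\Phi)\bar K^*\big].\tag{9}$$

For the rest of the proof, let $\nu=\nu^-_\kappa$, where $\kappa$ is a large absolute multiple of $\gamma$. It suffices to show that $M^{-1}-\Phi\succeq(\nu/2)I$. Indeed, (9) then gives $\mathbb E[P_{\mathcal S}]\succeq\mathcal P(\nu/2)$, and Definition 2 gives $\nu/2\ge\nu^-_{2\kappa}$. By the matrix inversion lemma, the required inequality is equivalent to
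$$\mathbb E\big(\Phi^{-1}+C^TC/\sigma^2\big)^{-1}\succeq\big(\Phi^{-1}+2I/\nu\big)^{-1}.\tag{10}$$

Next, put $H=\Phi(\Phi+\nu I)^{-1}$. Then $0\prec H\preceq I$, $\nu H\preceq\Phi$, and $\operatorname{tr}H+\sigma^2/\nu=\kappa$. Replacing $\Phi$ by $\nu H$ shows that the left side of (10) is at least $\nu(H-HM'H)$, where
$$M'=\mathbb E\big[C^T\big(CHC^T+(\sigma^2/\nu)I\big)^{-1}C\big].$$
If $M'\preceq I/2$, then this is at least $\nu(H-H^2/2)\succeq\nu H(I+H)^{-1}$, which is the right side of (10).

Let $\lambda=\lambda_{\min}(CHC^T)+\sigma^2/\nu$. The Cauchy–Schwarz inequality gives $M'\preceq\sqrt3\,\gamma\,\|\lambda^{-1}\|_{L^2}I$. It remains to prove that
$$\|\lambda^{-1}\|_{L^2}\le\mathsf C/\kappa.\tag{11}$$
This is immediate if $\sigma^2/\nu\ge\kappa/2$. Otherwise $r:=\operatorname{tr}H\ge\kappa/2\ge10\gamma$.

In that case, put $X=H^{1/2}C^T$. For a unit vector $a\in\mathbb C^\gamma$, the quantity $\|Xa\|^2$ is a positive semi-definite quadratic form in the entries of $C$. It has trace $r$ and norm at most one. Hence $\mathbb Ee^{-t\|Xa\|^2}\le(1+2t)^{-r/2}$ for $t>0$, and so
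$$\mathbb P\big[\|Xa\|\le2\epsilon\sqrt r\big]\le(2\sqrt e\,\epsilon)^r .$$
Chevet's inequality, applied to the real and imaginary parts, gives $\mathbb E\|X\|\le2(\sqrt r+\sqrt\gamma)$. Gaussian concentration then gives $\mathbb P[\|X\|>\sqrt r/\epsilon]\le\mathsf C\epsilon^6$.

An $\epsilon^2$-net of the unit sphere of $\mathbb C^\gamma$ has at most $(3/\epsilon^2)^{2\gamma}$ points. For $\epsilon$ below an absolute constant, a union bound yields
$$\mathbb P[\lambda\le\epsilon^2r]\le\mathsf C\epsilon^6+(3/\epsilon^2)^{2\gamma}(2\sqrt e\,\epsilon)^{10\gamma}\le\mathsf C\epsilon^6 .$$
Integrating this tail bound proves (11). ∎
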